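# The Exact Minimax Risk of Sparse Nonnegative Tensor Factorization and Completion under General Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of an $n_1\times n_2\times n_3$ tensor from about $m$ noisy entries. The tensor is the tensor-tensor product of two nonnegative factors with inner dimension $r$, and the second factor has at most $s$ nonzero entries. Zhang and Ng gave upper and lower bounds for this problem that differ by a logarithmic factor and by noise-dependent constants. We first strengthen their oracle inequality: for arbitrary noise, it holds in Kullback–Leibler loss, with leading constant one and without their bound on the divergences. For regular noise, we then determine the minimax risk up to a factor $1+o(1)$ when the support of the sparse factor dominates the complexity. With $t=s\log(rn_2n_3/s)/m$, the Kullback–Leibler risk is asymptotic to $\min\{t,\mathsf{Cap}\}$ at every sampling ratio, where $\mathsf{Cap}$ is the Shannon capacity of the noise. At low sampling ratios, the squared error is asymptotic to a function of $t$ defined by a scalar variational problem. This function has a closed form for Gaussian and Laplace noise, and reduces to two-point priors for Poisson observations.

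## I. Introduction

Nonnegative tensor factorization (NTF) represents multiway data as sums of nonnegative parts. Under the tensor-tensor product [1], each lateral slice of the data is a combination of cyclic shifts of $r$ dictionary elements. In dictionary learning there are many slices, and each uses few elements. We ask how accurately such a tensor can be recovered when its entries are noisy and partly missing.

For matrices, Soni et al. [2] bounded the error of penalized maximum likelihood with a sparse factor, and Sambasivan and Haupt [3] proved lower bounds within logarithmic factors. Klopp et al. [4] found rates up to constants for fully observed matrices whose sparse factors take finitely many values. Their bounds for real factors leave a logarithmic gap. Singh et al. [5] studied convolutional dictionaries under an $\ell_1$ constraint.

The closest work is that of Zhang and Ng [6]. Let $N=n_1n_2n_3$, and let $\Gamma$ be their grid of products $\mathcal X=\mathcal A\diamond\mathcal B$, whose resolution is set by a parameter $\beta\ge3$. Put
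$$\mathsf P(\mathcal X)=(\beta+2)(rn_1n_3+\|\mathcal B\|_0)\log(n_1\vee n_2).$$
Their main theorem, with its smallest admissible regularization parameter, states that the penalized maximum likelihood estimator satisfies
$$\frac{\mathbb E[-2\log H(p_{\widetilde{\mathcal X}},p_{\mathcal X^*})]}{N}\le 3\min_{\mathcal X\in\Gamma}\left\{\frac{D(p_{\mathcal X^*}\|p_{\mathcal X})}{N}+\Big(4+\frac{16\kappa}{3}\Big)\frac{\mathsf P(\mathcal X)}{m}\right\}+\frac{8\kappa\log m}{m}.\tag{1}$$
Here $H$ is the Hellinger affinity, $D$ is the Kullback–Leibler (KL) divergence, and $\kappa$ bounds the entrywise divergences. For large $m$, their lower bounds have order $(rn_1n_3+s)/m$. Later results on sparse Tucker models [7] and exponential-family tensor completion [8] also leave at least a logarithmic gap.

This paper closes both the logarithmic gap and the gap in the constant when the sparse factor dominates. For example, take Gaussian noise and entries in $[0,c]$. Under the conditions of Section V, the minimax mean squared error is
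$$(1+o(1))\,\frac{c^2}{4}\min\left\{1,\ \frac{s\log(rn_2n_3/s)}{m\,C_G}\right\},$$
where $C_G$ is the capacity of the Gaussian channel with inputs $0$ and $c$. Table 1 compares the results.

**Table 1.** Gaps between upper and lower bounds for completion with sparse real factors.

| Work | Model | Noise | Gap |
|---|---|---|---|
| [2], [3] | matrix | general | logarithmic |
| [4] | matrix | sub-Gaussian | logarithmic |
| [6] | tensor-tensor product | general | logarithmic |
| [7] | Tucker | general | logarithmic |
| Theorem 5.2 | tensor-tensor product, dominant sparse factor | general regular | $1+o(1)$ |

The contributions are as follows.

1. We prove a localized oracle inequality for arbitrary noise. On the grid $\Gamma$, it replaces the right side of (1) by $\min\{D/N+\mathsf P/m\}$, in a stronger loss.
2. We derive a finite-sample bound with no logarithm of the dimensions on the term $rn_1n_3$.
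3. We prove lower bounds with the same leading constant, using codes made of cyclic shifts of a few random patterns.
4. We evaluate the constant for Gaussian, Laplace and Poisson observations.

Several ideas are borrowed. The estimator is a version of the progressive mixture rule of Barron and Catoni (see [9], [10]). Localized information bounds appear in [11], and a localization of the mixture rule appears in [12]. Differentiating in the sampling ratio is the device behind the area theorem of coding theory [13]. The lower bounds adapt soft covering [14], [15] and pulse-position signalling [16]. Exact constants are classical for sparse Gaussian means [17], and thresholds governed by mutual information are known for Bayesian sparse regression with Gaussian design [18].

Section II fixes notation, and Section III defines the model and the estimator. Sections IV and V give the upper and lower bounds. Section VI discusses what remains open. The proofs are in the appendices.

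## II. Preliminaries

Logarithms are natural. A position in a tensor is called a *cell* and is denoted by $\omega$. The number of nonzero entries of $\mathcal B$ is $\|\mathcal B\|_0$. For $\mathcal A\in\mathbb R^{n_1\times r\times n_3}$ and $\mathcal B\in\mathbb R^{r\times n_2\times n_3}$, with third indices taken modulo $n_3$,
$$(\mathcal A\diamond\mathcal B)_{iju}=\sum_{l=1}^r\sum_{u'=0}^{n_3-1}\mathcal A_{i,l,u-u'}\,\mathcal B_{l,j,u'}.$$

For densities $p,q$, put $D(p\|q)=\int p\log(p/q)$, $H(p,q)=\int\sqrt{pq}$ and $h^2=1-H$. Then $2h^2\le-2\log H\le D$. For arrays of densities, each of these three quantities is summed over the cells.

Fix $J=[\zeta,c]$ with $0\le\zeta<c$, and let $\Delta=c-\zeta$. A *noise model* is a family of densities $(p_x)_{x\in J}$ with respect to a common measure.

**Definition 2.1.** The noise is *regular* if there are $\alpha>0$ and $L\ge1$ such that, for all $x,y\in J$,
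$$\alpha(x-y)^2\le 2h^2(p_x,p_y)\le D(p_x\|p_y)\le L\alpha(x-y)^2 .$$

We use three losses $\ell$:
$$\ell_{\rm KL}(x,q)=D(p_x\|q),\qquad \ell_{\rm H}(x,a)=-2\log H(p_x,p_a),\qquad \ell_{\rm sq}(x,a)=(x-a)^2 .$$
The action is a density $q$ in the first case and a point $a\in J$ in the others. The loss $\ell_{\rm H}$ is the one in (1).

A *prior* $\pi$ is a finitely supported probability on $J$. Put
$$p_\pi=\sum_x\pi(x)p_x,\qquad I(\pi)=\sum_x\pi(x)D(p_x\|p_\pi),\qquad R_\ell(\pi)=\inf_a\sum_x\pi(x)\ell(x,a).$$
The mutual information $I$ is concave, and for every density $q$,
$$\sum_x\pi(x)D(p_x\|q)=I(\pi)+D(p_\pi\|q).\tag{2}$$
The capacity is $\mathsf{Cap}=\sup_\pi I(\pi)$.

**Definition 2.2.** For $t\ge0$, let
$$\Psi_\ell(t)=\sup\Big\{\sum_j\theta_jR_\ell(\pi_j):\ \theta_j\ge0,\ \sum_j\theta_j\le1,\ \sum_j\theta_jI(\pi_j)\le t\Big\},$$
where the sums are finite. Let $K_\ell=\sup\{R_\ell(\pi)/I(\pi):I(\pi)>0\}$.

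For regular noise, $\Psi_\ell$ is bounded, concave and nondecreasing. It satisfies $\Psi_\ell(t)\le K_\ell t$, and $\Psi_\ell(t)/t\to K_\ell$ as $t\to0$. By (2), $R_{\rm KL}=I$, so $\Psi_{\rm KL}(t)=\min\{t,\mathsf{Cap}\}$.

The other two constants $K_\ell$ are also finite. For independent $X,X'\sim\pi$,
$$I(\pi)\ge\mathbb E\|\sqrt{p_X}-\sqrt{p_\pi}\|_2^2\ge\mathbb E\|\sqrt{p_X}-\mathbb E\sqrt{p_X}\|_2^2=\mathbb Eh^2(p_X,p_{X'}).$$
Hence $K_{\rm sq}\le1/\alpha$. Since $z\le(2+z)(1-e^{-z/2})$ for $z\ge0$, we also get $K_{\rm H}\le2+\sup_{x,y}D(p_x\|p_y)$.

## III. Sparse NTF and Completion via Mixtures

The unknown tensor $\mathcal X^*$ has entries in $J$. Each cell belongs to $\Omega$ independently with probability $\gamma=m/N\in(0,1]$. For $\omega\in\Omega$ we observe independent variables $\mathcal Y_\omega\sim p_{\mathcal X^*_\omega}$. For $1\le r\le n_1\wedge n_2$ and $1\le s\le rn_2n_3$, define
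$$\mathfrak U(r,s)=\{\mathcal X=\mathcal A\diamond\mathcal B:\ \mathcal A\in\mathbb R_+^{n_1\times r\times n_3},\ \mathcal B\in\mathbb R_+^{r\times n_2\times n_3},\ \|\mathcal B\|_0\le s,\ \mathcal X_\omega\in J\ \ \forall\omega\}.$$
The minimax risk, over possibly randomized estimators, is
$$\mathfrak R_\ell=\inf_{\widehat a}\sup_{\mathcal X^*\in\mathfrak U(r,s)}\frac1N\,\mathbb E\sum_\omega\ell(\mathcal X^*_\omega,\widehat a_\omega).$$
Throughout, we write
$$M=\frac{rn_2n_3}{s},\qquad d=rn_1n_3+s,\qquad t=\frac{s\log M}{m}.$$

**Remark 3.1.** In [6] the entries of $\mathcal A$ and $\mathcal B$ are bounded by $1$ and $b$. This is no restriction when $b\ge c$. Indeed, discard the coefficients of zero lateral slices of $\mathcal A$, and rescale the other slices to have maximum $1$. Nonnegativity then bounds the entries of $\mathcal B$ by $c$. For $b<c$ our upper bounds still apply, but we do not claim the lower bounds.

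To define the estimator, fix $\epsilon\in[0,1/2]$ and a finite list $\Gamma$ of tensors with entries in $J$ and real penalties $\operatorname{pen}(\mathcal X)$. For a set $S$ of observed cells, let
$$q_{\omega,S}=\sum_{\mathcal X\in\Gamma}w_S(\mathcal X)\,p_{\mathcal X_\omega},\qquad w_S(\mathcal X)\propto e^{-\operatorname{pen}(\mathcal X)}\prod_{\omega'\in S}p_{\mathcal X_{\omega'}}(\mathcal Y_{\omega'}).$$
The weights sum to one, and are taken uniform if all the products vanish. Draw $u$ uniformly from $[\epsilon\gamma,\gamma]$, and form $\Omega_u$ by keeping each cell of $\Omega$ independently with probability $u/\gamma$. The estimator is
$$\widehat q_\omega=\mathbb E\big[q_{\omega,\Omega_u\setminus\{\omega\}}\ \big|\ \Omega,\mathcal Y_\Omega\big].\tag{3}$$
It estimates the law of each entry. Lemma B.2 converts it into a tensor.

## IV. Upper Bounds

The first result needs no assumption on the noise.

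**Theorem 4.1.** For every noise model and every $\mathcal X^*$, the estimator (3) satisfies
$$\frac{\mathbb ED(p_{\mathcal X^*}\|\widehat q)}{N}\le\frac1{1-\epsilon}\min_{\mathcal X\in\Gamma}\left\{\frac{D(p_{\mathcal X^*}\|p_{\mathcal X})}{N}+\frac{\operatorname{pen}(\mathcal X)+E_\epsilon}{m}\right\},$$
where
$$E_\epsilon=\frac1{1-\epsilon}\log\sum_{\mathcal X\in\Gamma}\exp\Big(-(1-\epsilon)\operatorname{pen}(\mathcal X)-2\epsilon^2\gamma\,h^2(p_{\mathcal X^*},p_{\mathcal X})\Big).$$
In particular, for $n_1,n_2\ge2$, the grid $\Gamma$ of [6], $\operatorname{pen}=\mathsf P$ and $\epsilon=0$,
$$\frac{\mathbb E[-2\log H(\widehat q,p_{\mathcal X^*})]}{N}\le\frac{\mathbb ED(p_{\mathcal X^*}\|\widehat q)}{N}\le\min_{\mathcal X\in\Gamma}\left\{\frac{D(p_{\mathcal X^*}\|p_{\mathcal X})}{N}+\frac{\mathsf P(\mathcal X)}{m}\right\}.\tag{4}$$

The proof is in Appendix A. Inequality (4) improves each term of (1) and allows $\kappa=\infty$. It does so by using a mixture of candidates in place of a single one. Taking $\epsilon>0$ discounts the candidates far from $\mathcal X^*$, and this leads to the sharp bound.

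**Theorem 4.2.** Let the noise be regular, let $0<\epsilon\le1/2$, and put
$$t_\epsilon=\frac{s\log(eM)+d\,\big(15+\log(L/\epsilon^2)\big)}{(1-\epsilon)^2\,m}.$$
There is an estimator (3), not depending on $(r,s)$, whose normalized KL risk is at most $t_\epsilon$ on every class $\mathfrak U(r,s)$. Moreover, for each of the three losses,
$$\mathfrak R_\ell\le\Psi_\ell(t_\epsilon)\le K_\ell\,t_\epsilon .$$

The proof is in Appendix B. We now specialize to the three noise models of [6]. The propositions below are proved in Appendix C.

### A. Additive Gaussian Noise

Let $p_x$ be the $N(x,\sigma^2)$ density. With $Z\sim N(0,1)$, put
$$C_G=\log2-\mathbb E\log\Big(1+e^{-\Delta^2/(2\sigma^2)-\Delta Z/\sigma}\Big).$$

**Proposition 4.1.** Gaussian noise is regular with $L=2+\Delta^2/(2\sigma^2)$, and
$$\Psi_{\rm sq}(t)=\frac{\Delta^2}4\min\Big\{1,\frac t{C_G}\Big\},\qquad 2\sigma^2<K_{\rm sq}=\frac{\Delta^2}{4C_G}\le2\sigma^2+\frac{\Delta^2}2.$$
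In addition, $\mathfrak R_{\rm sq}\le\big((1-\gamma)K_{\rm sq}+2\gamma\sigma^2\big)t_\epsilon$.

### B. Additive Laplace Noise

Let $p_x(y)=e^{-|y-x|/\tau}/(2\tau)$, and put
$$C_L=\int_0^{\Delta/(2\tau)}e^{-x}\arctan(\sinh x)\,dx .$$

**Proposition 4.2.** Laplace noise is regular with $L=4+\Delta^2/(2\tau^2)$, and
$$\Psi_{\rm sq}(t)=\frac{\Delta^2}4\min\Big\{1,\frac t{C_L}\Big\},\qquad K_{\rm sq}=\frac{\Delta^2}{4C_L}\le4\tau^2+\frac{\Delta^2}2.$$

The corresponding prefactor in [6] has order $(\tau+c)^4/\tau^2$, which diverges as $\tau\to0$. Here $K_{\rm sq}\to\Delta^2/(4\log2)$.

### C. Poisson Observations

Let $p_x$ be the Poisson law with mean $x$. As in [6], assume $\zeta>0$.

**Proposition 4.3.** Poisson noise is regular with $L=(4c+\Delta^2)/(2\zeta)$. Two-point priors suffice in the definition of $\Psi_{\rm sq}$, and $K_{\rm sq}$ equals
$$K_P=\sup_{\zeta\le x<y\le c,\ 0<z<1}\frac{z(1-z)(y-x)^2}{I\big((1-z)\delta_x+z\delta_y\big)}\le2c+\frac{\Delta^2}2 .$$

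The prefactor in [6] contains a term of order $c^3/\zeta$ for small $\zeta$. Here $1/\zeta$ enters only through the term $d\log L$.

## V. Minimax Lower Bounds

Fix $J$ and a regular noise model. We consider sequences of problems with
$$k=s/n_2\ \text{ a positive integer},\qquad M\to\infty.\tag{5}$$
Thus a lateral slice uses on average $k$ of the $rn_3$ shifted dictionary elements, and $k=o(rn_3)$. Some statements also require low sampling, in the sense that
$$\gamma\to0,\qquad\gamma\,(n_3\wedge M)\le M^{o(1)}.\tag{6}$$
Since $\gamma M\le m/s$, condition (6) holds whenever $m\le sM^{o(1)}$. It also holds if $m=o(N)$ and either $m\le n_1n_2$ or $n_3=M^{o(1)}$.

Let $D_1=D(p_c\|p_\zeta)$. Put $\ell_1=D_1$ for the KL loss and $\ell_1=\ell(c,\zeta)$ for the other two losses.

**Theorem 5.1.** Assume (5).

(a) If (6) holds, then $\mathfrak R_\ell\ge(1-o(1))\Psi_\ell(t)$.

(b) If $t\to0$, then $\mathfrak R_\ell\ge(1-o(1))\,\ell_1t/D_1$, with no further condition on $\gamma$.

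The proof is in Appendix D. Together with Theorem 4.2, this gives the main result.

**Theorem 5.2.** Assume (5) and $rn_1n_3=o(s\log M)$. For every sequence $0<m\le N$,
$$\mathfrak R_{\rm KL}\sim\min\{t,\mathsf{Cap}\},\qquad\mathfrak R_{\rm H}\asymp\mathfrak R_{\rm sq}\asymp\min\{t,1\}.$$
If (6) also holds, then
$$\mathfrak R_{\rm H}\sim\Psi_{\rm H}(t),\qquad\mathfrak R_{\rm sq}\sim\Psi_{\rm sq}(t).$$

Here $\sim$ means that the ratio tends to one. The constants in $\asymp$ depend only on the noise model and $J$.

**Remark 5.1.** For an example, take $n_1=n_3=r=n$, $n_2=n^3$ and $k$ fixed. The hypotheses of Theorem 5.2 hold, and (6) holds for all $m\le n^4$. Consistent estimation is possible exactly when $m/(n^3\log n)\to\infty$.

The next three propositions assume (5) and $rn_1n_3=o(s\log M)$. They are proved, with Theorem 5.2, in Appendix E.

### A. Additive Gaussian Noise

**Proposition 5.1.** Under (6),
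$$\mathfrak R_{\rm sq}\sim\frac{\Delta^2}4\min\Big\{1,\frac{s\log M}{m\,C_G}\Big\}.$$
If instead $m/N\to1$, then $\mathfrak R_{\rm sq}\sim2\sigma^2s\log M/m$.

**Remark 5.2.** The constant estimate $(\zeta+c)/2$ is therefore asymptotically minimax up to the threshold $m=s\log M/C_G$. The second statement covers sparse NTF with no missing entries. Since $2\sigma^2<\Delta^2/(4C_G)$, it also shows that (6) cannot simply be omitted.

### B. Additive Laplace Noise

**Proposition 5.2.** Under (6),
$$\mathfrak R_{\rm sq}\sim\frac{\Delta^2}4\min\Big\{1,\frac{s\log M}{m\,C_L}\Big\}.$$

### C. Poisson Observations

**Proposition 5.3.** If (6) holds and $t\to0$, then $\mathfrak R_{\rm sq}\sim K_P\,s\log M/m$.

## VI. Concluding Remarks

When the sparse factor dominates, the minimax risk in the regimes above depends on the dimensions only through $t$. Its dependence on the noise is that of a scalar problem.

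Three questions remain open here. The first is the constant for $\ell_{\rm H}$ and $\ell_{\rm sq}$ outside (6), apart from Gaussian noise with $m\sim N$. The second is the constant when $rn_1n_3$ is not negligible against $s\log M$, although Theorem 4.2 still applies there. The third is computation: the estimator (3) averages over exponentially many candidates, and we give no efficient algorithm.

## Appendix A. Proof of Theorem 4.1

We may assume that the minimum is finite. Generate $\mathcal Y_\omega$ for all cells, observed or not, and write $p^*_\omega=p_{\mathcal X^*_\omega}$. For a fixed set $S$ of cells, put
$$Z(S)=\sum_{\mathcal X\in\Gamma}e^{-\operatorname{pen}(\mathcal X)}\prod_{\omega\in S}\frac{p_{\mathcal X_\omega}(\mathcal Y_\omega)}{p^*_\omega(\mathcal Y_\omega)},\qquad F(S)=-\mathbb E\log Z(S).$$
Keeping one term of the sum bounds $F(S)$ from above, and Jensen's inequality bounds it from below. So $F(S)$ is finite. For $\omega\notin S$,
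$$F(S\cup\{\omega\})-F(S)=\mathbb ED(p^*_\omega\|q_{\omega,S}).$$

For fixed $u$, the set $\Omega_u$ contains each cell independently with probability $u$. Hence $f(u)=\mathbb EF(\Omega_u)$ is a polynomial. Differentiating in each inclusion probability gives
$$f'(u)=\sum_\omega\mathbb ED(p^*_\omega\|q_{\omega,\Omega_u\setminus\{\omega\}}).$$
By convexity of $D$,
$$\mathbb ED(p_{\mathcal X^*}\|\widehat q)\le\frac{f(\gamma)-f(\epsilon\gamma)}{(1-\epsilon)\gamma}.\tag{7}$$
Keeping one term of $Z$ gives $f(\gamma)\le\operatorname{pen}(\mathcal X)+\gamma D(p_{\mathcal X^*}\|p_{\mathcal X})$ for every $\mathcal X\in\Gamma$.

It remains to bound $-f(\epsilon\gamma)$. The weighted AM–GM inequality gives $p^{1-\epsilon}q^\epsilon\le(1-2\epsilon)p+2\epsilon\sqrt{pq}$, so $\int p^{1-\epsilon}q^\epsilon\le1-2\epsilon h^2(p,q)$. By Jensen's inequality and subadditivity of $z\mapsto z^{1-\epsilon}$,
$$-(1-\epsilon)f(u)\le\log\mathbb EZ(\Omega_u)^{1-\epsilon}\le\log\sum_{\mathcal X}e^{-(1-\epsilon)\operatorname{pen}(\mathcal X)}\prod_\omega\big(1-2\epsilon u\,h^2(p^*_\omega,p_{\mathcal X_\omega})\big).$$
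Thus $-f(\epsilon\gamma)\le E_\epsilon$. Dividing (7) by $N$ proves the first claim.

For (4), let $n=n_1\vee n_2$. In the grid of [6], each entry of $\mathcal A$ and each nonzero entry of $\mathcal B$ takes at most $2^{\lceil\beta\log_2n\rceil}\le n^{\beta+1}$ values. Summing over pairs of factors,
$$\sum e^{-\mathsf P(\mathcal X)}\le n^{-rn_1n_3}(1+1/n)^{rn_2n_3}\le(e/n^{n_1})^{rn_3}\le1.$$
Hence $E_0\le0$. ∎

## Appendix B. Proof of Theorem 4.2

We need two lemmas. The first applies Dudley's random-separation argument [19] to hyperplanes. Related covering bounds for polynomial images are in [20]. We use Warren's theorem [21]: $n\ge d$ real polynomials of degree at most two in $d$ variables have at most $(8en/d)^d$ sign vectors in $\{\pm1\}^n$.

**Lemma B.1.** Consider $P$ points in the image of a quadratic map from $\mathbb R^d$ to $\mathbb R^N$. Suppose that their pairwise distances are at least $\delta$, and that they lie in a ball of radius $\lambda\delta$ with $\lambda\ge1$. Then $P\le(300\lambda)^{2d}$.

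*Proof.* Let $x_0$ be the centre of the ball, and lift each point to $\tilde x=(x-x_0,\lambda\delta)$. A triangle with vertices $0,\tilde x,\tilde x'$ has base at least $\delta$ and height at least $\lambda\delta$. Its two sides at the origin have length at most $\sqrt2\lambda\delta$. Comparing the two formulas for its area shows that its angle at the origin has sine at least $1/(2\lambda)$. A standard Gaussian linear form therefore gives $\tilde x$ and $\tilde x'$ opposite signs with probability at least $1/(2\pi\lambda)$.

Take $n=d\vee\lceil4\pi\lambda\log P\rceil$ independent forms. By a union bound, with positive probability the $P$ points have distinct sign vectors with no zero coordinate. Each form is a quadratic polynomial in the $d$ parameters. For $y=P^{1/d}$, Warren's theorem gives
$$y\le8e(1+4\pi\lambda\log y)\le8e(1+4\pi)\lambda\sqrt y\le300\lambda\sqrt y.\qquad∎$$

The second lemma uses a minimax exchange of the kind that underlies the decision-estimation coefficient [22].

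**Lemma B.2.** Let the noise be regular. Consider any set of actions whose losses $x\mapsto\ell(x,a)$ are uniformly bounded and equicontinuous on $J$. Suppose that $R_\ell(\pi)\le\mu+\lambda I(\pi)$ for all priors, with $\lambda\ge0$. Fix $\eta>0$ and finitely many densities of the noise model. To each mixture $q$ of these densities one can measurably assign a random action $a_q$ such that
$$\mathbb E\,\ell(x,a_q)\le\mu+\eta+\lambda D(p_x\|q)\qquad\text{for all }x\in J.\tag{8}$$

*Proof.* By the Arzelà–Ascoli theorem, a finite set $\mathfrak A$ of actions approximates all the loss functions uniformly within $\eta/2$. By (2), every prior satisfies
$$\min_{a\in\mathfrak A}\sum_x\pi(x)\big[\ell(x,a)-\lambda D(p_x\|q)\big]\le\mu+\eta/2 .$$
For any finite subset of $J$, von Neumann's minimax theorem gives a law on $\mathfrak A$ satisfying (8) on that subset, with $\eta/2$ in place of $\eta$. Compactness of the simplex gives one law that works on all of $J$.

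Fix a sufficiently fine finite grid of laws on $\mathfrak A$, and choose its first member that satisfies (8). This choice is measurable in the weights of $q$, because $D$ is jointly lower semicontinuous and $J$ is compact. ∎

*Proof of Theorem 4.2.* Fix $(r,s)$ and put $\delta^2=d/(\gamma L\alpha)$. There are at most $(eM)^s$ sets of $s$ positions in $\mathcal B$. For each set, consider the members of $\mathfrak U(r,s)$ that have a factorization with $\mathcal B$ supported there. They lie in the image of a quadratic map on $\mathbb R^d$. Take a maximal $\delta$-separated subset of them in Frobenius norm, and let $\Gamma_{r,s}$ list all these subsets.

For any $\mathcal X^*$ with entries in $J$, regularity gives
$$2\epsilon^2\gamma\,h^2(p_{\mathcal X^*},p_{\mathcal X})\ge d\,\frac{\|\mathcal X-\mathcal X^*\|_F^2}{\delta^2L/\epsilon^2}.$$
Split the candidates into shells on which the last fraction lies in $[j-1,j)$. Lemma B.1, with $\lambda^2=jL/\epsilon^2$, yields
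$$\sum_{\mathcal X\in\Gamma_{r,s}}e^{-2\epsilon^2\gamma h^2(p_{\mathcal X^*},p_{\mathcal X})}\le(eM)^s\Big(\frac{300^2L}{\epsilon^2}\Big)^d\sum_{j\ge1}(je^{1-j})^d\le(eM)^s\Big(\frac{e^{13}L}{\epsilon^2}\Big)^d,$$
because the series is at most $3$.

Let $\Gamma$ list all the $\Gamma_{r,s}$, and give the members of $\Gamma_{r,s}$ the penalty
$$\operatorname{pen}=\frac{s\log(eM)+d\,(14+\log(L/\epsilon^2))}{1-\epsilon}.$$
The sum defining $E_\epsilon$ is then at most $\sum_{r,s\ge1}e^{-r-s}<1$, so $E_\epsilon\le0$. If $\mathcal X^*\in\mathfrak U(r,s)$, some member of $\Gamma_{r,s}$ lies within $\delta$ of it and has $D/N\le L\alpha\delta^2/N=d/m$. Theorem 4.1 now bounds the KL risk by $t_\epsilon$.

By the redundancy–capacity theorem [23], there is a density $q$ with $\sup_xD(p_x\|q)=\mathsf{Cap}$. Hence $\mathfrak R_{\rm KL}\le\min\{t_\epsilon,\mathsf{Cap}\}$.

For the other two losses, let $t'\mapsto\mu+\lambda t'$ be a supporting line of $\Psi_\ell$ at $t_\epsilon$. Then $\lambda\ge0$ and $R_\ell(\pi)\le\Psi_\ell(I(\pi))\le\mu+\lambda I(\pi)$. Both losses are continuous on $J^2$, so Lemma B.2 applies to each $\widehat q_\omega$. The resulting tensor has risk at most $\mu+\lambda t_\epsilon+\eta=\Psi_\ell(t_\epsilon)+\eta$. Let $\eta\to0$. ∎

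## Appendix C. Proofs of Propositions 4.1–4.3

**Regularity.** In the three models, $p_x$ has mean $x$ and variance at most $\mathsf v$, where $\mathsf v=\sigma^2$, $2\tau^2$ and $c$, respectively. Apply the Cauchy–Schwarz inequality to
$$x-y=\int\Big(Y-\frac{x+y}2\Big)(\sqrt{p_x}+\sqrt{p_y})(\sqrt{p_x}-\sqrt{p_y}).$$
This gives $(x-y)^2\le2h^2(p_x,p_y)(4\mathsf v+\Delta^2)$. The divergences are, respectively,
$$\frac{(x-y)^2}{2\sigma^2},\qquad\frac{|x-y|}\tau-1+e^{-|x-y|/\tau}\le\frac{(x-y)^2}{2\tau^2},\qquad x\log\frac xy-x+y\le\frac{(x-y)^2}{2\zeta}.$$
The stated values of $L$ follow, with $\alpha=1/(4\mathsf v+\Delta^2)$.

**Two-point priors.** Every prior is a finite mixture of priors with the same mean and at most two atoms. Under this decomposition, $R_{\rm sq}(\pi)=\operatorname{Var}(\pi)$ is the average of the variances, and $I(\pi)$ is at least the average of the informations. So two-point priors suffice for $\Psi_{\rm sq}$ and $K_{\rm sq}$.

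Let $\pi=(1-z)\delta_x+z\delta_y$. Apply the integral formula for a second divided difference, at the nodes $0,z,1$, to $u\mapsto p\log p$ with $p=(1-u)p_x+up_y$. Integration over the observation gives
$$\frac{I(\pi)}{z(1-z)}=\iint_{a,b\ge0,\ a+b\le1}G(a+bz)\,da\,db,\qquad G(u)=\int\frac{(p_y-p_x)^2}{(1-u)p_x+up_y}.\tag{9}$$
The mixture in the denominator has variance at most $\mathsf v+\Delta^2/4$. The Cauchy–Schwarz inequality therefore gives $G\ge(y-x)^2/(\mathsf v+\Delta^2/4)$. Hence $K_{\rm sq}\le2\mathsf v+\Delta^2/2$ in all three models. This completes the proof of Proposition 4.3.

**Symmetric additive noise.** Since $G$ is convex, the left side of (9) is convex in $z$. For symmetric additive noise it is also invariant under $z\mapsto1-z$, so it is smallest at $z=1/2$. Let $C(\delta)$ be the information of a uniform prior on two points at distance $\delta$. If $C(\delta)/\delta^2$ is nonincreasing, then $K_{\rm sq}=\Delta^2/(4C(\Delta))$.

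Always $R_{\rm sq}\le\Delta^2/4$. The uniform prior on $\{\zeta,c\}$ attains both this bound and the ratio $K_{\rm sq}$. Thus
$$\Psi_{\rm sq}(t)=\tfrac14\Delta^2\min\{1,t/C(\Delta)\}.$$
It remains to check the monotonicity and to compute $C$.

**Gaussian noise.** We use the identity of [24]. For a fixed prior, the derivative of the mutual information with respect to $\sigma^{-2}$ is half the minimum mean squared error (mmse), and the mmse is nonincreasing in $\sigma^{-2}$. Thus $C(\delta)$ is concave in $\delta^2$ and vanishes at zero, which gives the monotonicity. Writing out the likelihood ratio gives $C(\Delta)=C_G$. The mmse is smaller than the prior variance, so $C_G<\Delta^2/(8\sigma^2)$.

The same identity gives $\operatorname{mmse}(\pi)\le2\sigma^2I(\pi)$. Apply Lemma B.2 to actions $(a_0,a_1)$, with $a_0\in J$ and $a_1:\mathbb R\to J$ measurable, and to the loss
$$(1-\gamma)(a_0-x)^2+\gamma\int(a_1(y)-x)^2p_x(y)\,dy .$$
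These losses are uniformly bounded and equicontinuous in $x$. Their Bayes risk is at most $((1-\gamma)K_{\rm sq}+2\gamma\sigma^2)I(\pi)$. Use $a_0$ if the cell is missing and $a_1(\mathcal Y_\omega)$ otherwise. Since $\widehat q_\omega$ is independent of $(\mathbf 1\{\omega\in\Omega\},\mathcal Y_\omega)$, the last claim of Proposition 4.1 follows.

**Laplace noise.** Put $x=\delta/(2\tau)$. In the formula $C(\delta)=\log2-\int p_\delta\log(1+p_0/p_\delta)$, integrate separately over $(-\infty,0]$, $[0,\delta]$ and $[\delta,\infty)$. The result is
$$C(\delta)=x-\log\cosh x-e^{-x}\arctan(\sinh x).$$
Its derivative in $x$ is $e^{-x}\arctan(\sinh x)$, so $C(\Delta)=C_L$. The function $\arctan(\sinh x)$ is concave on $[0,\infty)$ and vanishes at zero. Hence this derivative divided by $x$ is decreasing, and so is $C(\delta)/\delta^2$. ∎

## Appendix D. Proof of Theorem 5.1

Put $\Lambda=\log M$, write $R=R_\ell$, and take $M$ large. We cut the tensor into about $s$ blocks. In each block, one nonzero entry of $\mathcal B$ selects a shifted pattern.

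### Step 1. Blocks

Let $g=k$ if $k\le r/\Lambda$, and let $g=\lceil r/\Lambda^2\rceil$ otherwise. Put
$$v=\lfloor k/g\rfloor,\qquad n=\lfloor n_1/g\rfloor,\qquad\rho=\lfloor r/g\rfloor,\qquad T=\lfloor n_3/v\rfloor .$$
In the first case $v=1$. In the second case $g-1<k/\Lambda$ and $n_3/v\ge M/\Lambda^2$. In both cases $g-1\le n_1/\Lambda$. Therefore $gv\le k$, $gv\sim k$, $gn\sim n_1$ and $vT\sim n_3$. It follows that
$$\gamma nT\sim\Lambda/t,\qquad M/3\le\rho T\le2M,\qquad nT\ge M/3,\qquad T\le n_3\wedge2M.\tag{10}$$
Cut each lateral slice into $g$ groups of $n$ rows and $v$ windows of length $T$. The resulting $gvn_2$ blocks cover a fraction $1-o(1)$ of the cells.

Take $\rho$ *patterns* $\xi^l:\{1,\dots,n\}\times\mathbb Z\to J$ and a set of shifts $u$ that contains $0$. Require each shifted pattern $(i,y)\mapsto\xi^l(i,y-u)$ to equal $\zeta$ outside $0\le y<T$. We call the shifted patterns *words*.

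Every tensor with one word in each block, and with $\zeta$ elsewhere, belongs to $\mathfrak U(r,s)$. To see this, use $g\rho\le r$ lateral slices of $\mathcal A$, one for each row group and pattern. Such a slice equals the constant $\zeta/(gv)$, plus $\xi^l-\zeta$ in the first window of its row group. For each block, put a single $1$ in $\mathcal B$ to select the pattern and move it to the required position. Each lateral slice of $\mathcal B$ then contains $gv\le k$ ones, and the constants add up to $\zeta$.

Draw the patterns at random and reveal them to the estimator. Choose the pattern index and the shift uniformly, independently in each block. Given the patterns, the blocks are independent. Let $\mathsf B_\omega$ be the Bayes risk at a cell $\omega$ of one fixed block, given the patterns and the data in that block. Then
$$\mathfrak R_\ell\ge\frac{1-o(1)}{nT}\sum_{\omega\in\text{block}}\mathsf B_\omega.\tag{11}$$

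### Step 2. Soft covering by shifts

Use the shifts $0\le u<U$, where $U=\lceil(T\wedge\gamma^{-1})/\Lambda^2\rceil$. By (10), the number of words, counted by their indices, is
$$P=\rho U\ge\frac{M}{3\Lambda^2(1\vee\gamma T)}.\tag{12}$$

Fix priors $\pi_1,\dots,\pi_\nu$ and let $\pi_0=\delta_\zeta$. Read the sites of $\{1,\dots,n\}\times\{0,\dots,T-U\}$ row by row. Give types $1,\dots,\nu$ to initial consecutive runs of lengths $w_1,\dots,w_\nu$, and give type $0$ to all other sites of $\{1,\dots,n\}\times\mathbb Z$. Draw all pattern entries independently, using $\pi_j$ at sites of type $j$.

A cell $(i,y)$ of the block is *pure of type $j$* if all the sites $(i,y-u)$, $0\le u<U$, have type $j$. Let $O$ be the set of observed pure cells of nonzero type. Under the *ideal law*, the entries at pure cells are drawn independently from the priors of their types, independently of the patterns and of $\Omega$.

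**Lemma D.1.** Let $w=\sum_jw_j$. Suppose that $T\wedge\gamma^{-1}=O(w)$ and $\gamma w=O(\Lambda)$. Then there are $O(w/\Lambda^2)$ impure cells, and with probability $1-o(1)$ none of them is observed.

Suppose also that, for a fixed $c_0>0$,
$$\gamma\sum_jw_jI(\pi_j)\le\log P-c_0\Lambda.\tag{13}$$
Then, uniformly over pure cells $\omega$ of nonzero type, the joint law of $(\xi,\Omega,\mathcal Y_O,\mathcal X_\omega)$ is within total variation $o(1)$ of the ideal law.

*Proof.* The type changes $O(w/T+1)$ times along the rows. Each change makes at most $U-1<(T\wedge\gamma^{-1})/\Lambda^2$ cells impure. This gives the count. The expected number of observed impure cells is then $O(1/\Lambda)$.

Since $\mathbb E|O|=O(\Lambda)$, we may condition on a set $\Omega$ with $|O|\le\Lambda^2$. Put $O'=O\setminus\{\omega\}$, and write $\pi_{\omega'}$ for the prior of a pure cell $\omega'$. Each word, restricted to $O'\cup\{\omega\}$, has the product law $\bigotimes\pi_{\omega'}$. Two such restrictions are independent unless they use the same pattern and their shifts differ by the horizontal offset between two of these cells. So each restriction is pairwise independent of all but at most $(\Lambda^2+1)^2$ of the $P$ restrictions.

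Denote the words by $x^1,\dots,x^P$. Given the patterns, the density of $(\mathcal Y_{O'},\mathcal X_\omega)$ with respect to its ideal law is $P^{-1}\sum_aG_a$, where
$$G_a=e^{\imath_a}\,\frac{\mathbf 1\{x^a_\omega=\mathcal X_\omega\}}{\pi_\omega(\mathcal X_\omega)},\qquad\imath_a=\sum_{\omega'\in O'}\log\frac{p_{x^a_{\omega'}}(\mathcal Y_{\omega'})}{p_{\pi_{\omega'}}(\mathcal Y_{\omega'})}.$$
For fixed $(\mathcal Y_{O'},\mathcal X_\omega)$, each $G_a$ has mean one over the patterns.

Split $G_a$ according to whether $\imath_a\le z_0:=\log P-c_0\Lambda/2$. Let $\pi_{\min}$ be the smallest atom of the priors. The part with $\imath_a\le z_0$ has second moment at most $e^{z_0}/\pi_{\min}$. The average of these parts therefore has variance at most
$$\frac{(\Lambda^2+1)^2e^{z_0}}{P\,\pi_{\min}}=o(1).$$

The average of the other parts contributes at most $2\,\mathbb P(\imath>z_0\mid\Omega)$ to the expected $L^1$ distance. Here $\imath$ is the sum $\imath_a$ for a word that generated the data. Its terms are independent and integrable. Those of type $j$ have a fixed law with mean $I(\pi_j)$, and their number is at most $\gamma w_j+o_{\mathbb P}(\Lambda)$. The law of large numbers and (13) give $\mathbb P(\imath>z_0)\to0$.

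Finally, if $\omega\in O$, generating $\mathcal Y_\omega$ from $\mathcal X_\omega$ does not increase total variation. ∎

Bayes rules have uniformly bounded loss. For the KL loss this holds because their actions are mixtures of the densities $p_x$. Observations at pure cells of type $0$ carry no information. So, under the hypotheses of Lemma D.1, $\mathsf B_\omega$ is at least the Bayes risk under the ideal law minus $o(1)$.

### Step 3. Proof of (a)

It suffices to treat subsequences on which $t\to t_0\in[0,\infty]$. Fix $\eta\in(0,1)$. We choose weights and priors such that, eventually,
$$\sum_j\theta_j\le1,\qquad\sum_j\theta_jI(\pi_j)\le t,\qquad\sum_j\theta_jR(\pi_j)\ge(1-\eta)\Psi_\ell(t).$$
If $t_0>0$, Definition 2.2 allows fixed priors and fixed positive weights. If $t_0=0$, take one fixed prior with $R(\pi_1)\ge(1-\eta)K_\ell I(\pi_1)>0$, and let $\theta_1=t/I(\pi_1)$.

Put $w_j=\lfloor(1-\eta)\theta_jnT\rfloor$. The runs fit because $U-1<T/\Lambda^2$, and each $w_j$ has the order of $w$. That order is $nT$ if $t_0>0$ and $\Lambda/\gamma$ if $t_0=0$. By (10), the first hypotheses of Lemma D.1 hold, and
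$$\gamma\sum_jw_jI(\pi_j)\le(1-\eta+o(1))\Lambda.$$
By (6), (10) and (12), $\log P\ge(1-o(1))\Lambda$. Hence (13) holds.

Under the ideal law, an unobserved pure entry is independent of all the data. So $\mathsf B_\omega\ge(1-\gamma)R(\pi_j)-o(1)$ at each of the $(1-o(1))w_j$ pure cells of type $j$. Since $\gamma\to0$, (11) gives $\mathfrak R_\ell\ge((1-\eta)^2-o(1))\Psi_\ell(t)$. Let $\eta\to0$.

### Step 4. Proof of (b)

Let $\pi^z=(1-z)\delta_\zeta+z\delta_c$ and $\phi(z)=R(\pi^z)/z$. By (2),
$$I(\pi^z)+D(p_{\pi^z}\|p_\zeta)=zD_1.\tag{14}$$
Also $I(\pi^z)\ge zD(p_c\|p_{\pi^z})$, so lower semicontinuity gives $I(\pi^z)/z\to D_1$ as $z\to0$. Thus $\phi(z)\to\ell_1$ for the KL loss. The same limit holds for the other losses, because $\phi\le\ell_1$ and the Bayes action tends to $\zeta$.

If the entries take only the values $\zeta$ and $c$, and $Z_\omega$ is the posterior probability that $\mathcal X_\omega=c$, then
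$$\mathsf B_\omega=\mathbb ER(\pi^{Z_\omega})=\mathbb E\big[\mathbf 1\{\mathcal X_\omega=c\}\,\phi(Z_\omega)\big].\tag{15}$$

Fix $\eta\in(0,1)$. Use one nonzero type, with a fixed prior $\pi^z$ chosen below and
$$w=\Big\lfloor\frac{(1-\eta)\Lambda}{\gamma zD_1}\Big\rfloor.$$
The first hypotheses of Lemma D.1 hold. By (10), $zw/(nT)\sim(1-\eta)t/D_1\to0$, so the run fits. In view of (11), it suffices to prove
$$\sum_\omega\mathsf B_\omega\ge(1-\eta-o(1))\,zw\,\ell_1.\tag{16}$$
Pass to a subsequence on which $\log(1\vee\gamma T)/\Lambda\to\chi\in[0,1]$.

*Case $\chi=0$.* By (12) and (14), condition (13) holds for every fixed $z$. Under the ideal law, reveal $\mathcal Y_\omega$ whether or not $\omega$ is observed. The posterior probability is then $Z=zp_c(\mathcal Y_\omega)/p_{\pi^z}(\mathcal Y_\omega)$. Since $D_1<\infty$, it tends to zero $p_c$-almost surely as $z\to0$. By Fatou's lemma we can fix $z$ with $\mathbb E_{p_c}\phi(Z)\ge(1-\eta)\ell_1$. Summing over the pure cells of type $1$ gives (16).

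*Case $\chi>0$.* The short shifts now supply too few words, so we also hide the position of the pattern. The function $I(\pi^z)/z$ is continuous, tends to $D_1$ at $0$, and vanishes at $1$. We can therefore choose $z\in(0,1]$ with
$$I(\pi^z)=(1-\chi)zD_1,\qquad D(p_{\pi^z}\|p_\zeta)=\chi zD_1.$$
Here $U\le w=o(T)$, so the run lies in the first row. Divide that row into $V=\lfloor T/(2w)\rfloor=M^{\chi+o(1)}$ slots of length $2w$. Enlarge the set of shifts to
$$\{2wf+u:\ 0\le f<V,\ 0\le u<U\}.$$
A word with slot index $f$ equals $\zeta$ outside slot $f$.

Given the true slot $f^*$, we have a translate of the setting of Lemma D.1. If $\chi<1$, condition (13) holds, because $\gamma wI(\pi^z)\le(1-\eta)(1-\chi)\Lambda$ and $\log(\rho U)\ge(1-\chi-o(1))\Lambda$. If $\chi=1$, then $z=1$, the pure entries are deterministic, and the total variation in the lemma is zero.

Let $W_f$ be the likelihood ratio of the data in the block, given the patterns, $\Omega$ and slot $f$, against the constant block $\zeta$. Put $\overline W=V^{-1}\sum_fW_f$. The posterior probability of the true slot is $W_{f^*}/(V\overline W)$. Since $\overline W$ is the likelihood ratio of the actual law,
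$$\mathbb P(\overline W\le1/\Lambda)\le1/\Lambda.$$

When no impure cell is observed,
$$W_{f^*}=G\prod_{\omega\in O}\frac{p_{\pi^z}(\mathcal Y_\omega)}{p_\zeta(\mathcal Y_\omega)},$$
where $G$ is the conditional density of $\mathcal Y_O$ with respect to its ideal law. The probability that $G>2$ is at most twice the total variation, which is $o(1)$. Under the ideal law, the logarithm of the product is $(1-\eta)\chi\Lambda+o_{\mathbb P}(\Lambda)$ by the law of large numbers. Lemma D.1 transfers this to the actual law. Hence, with probability tending to one,
$$\frac{W_{f^*}}{V\overline W}\le M^{-\eta\chi/2}.$$

Every cell with $\mathcal X_\omega=c$ lies in the true slot, so its $Z_\omega$ obeys the same bound. There are $(1+o_{\mathbb P}(1))zw$ such cells. Summing (15) gives (16). Letting $\eta\to0$ completes the proof. ∎

## Appendix E. Proofs of Theorem 5.2 and Propositions 5.1–5.3

The hypotheses give $d=o(s\log M)$, so $t_\epsilon/t\to(1-\epsilon)^{-2}$ for fixed $\epsilon$. By concavity, $\Psi_\ell(t_\epsilon)\le(t_\epsilon/t)\Psi_\ell(t)$. Apply Theorem 4.2 and let $\epsilon\to0$. This gives
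$$\mathfrak R_\ell\le(1+o(1))\Psi_\ell(t)$$
for every sequence $m$. Under (6), Theorem 5.1(a) gives the reverse inequality.

For general $m$, pass to a subsequence with $t\to t_0\in[0,\infty]$. If $t_0>0$, then $m=O(s\log M)$, so (6) holds. If $t_0=0$, apply Theorem 5.1(b). Its constant $\ell_1/D_1$ equals one for the KL loss and is positive for the other losses. This proves Theorem 5.2.

The statements of Propositions 5.1–5.3 under (6) now follow from Propositions 4.1–4.3. Finally, suppose that the noise is Gaussian and $\gamma\to1$. Then $t\le\log M/(\gamma M)\to0$ and $\ell_1/D_1=2\sigma^2$ for the squared loss. Theorem 5.1(b) therefore matches the last bound of Proposition 4.1. ∎
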